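\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{hyperref}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\und}{\underline}
\newcommand{\vst}{\vspace{3mm}}

\title{Tax Relief Through Revealed Preference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valenzuela-Stookey (2020) argues that a common cap on school spending in a group of competing districts, with other districts' spending fixed, benefits the group and harms no district. I give a short proof for any number of districts, under the hypotheses on which the original relies: each capped district's payoff from a common change in spending is concave, and its cap lies between the peak of that payoff and its equilibrium spending. The proof compares buyers' utilities rather than home prices. Better schools anywhere make every buyer weakly better off, so a home that has not improved cannot become more expensive. I also show that concavity cannot be dropped, and correct the printed condition for an uncapped district to gain strictly. If utility has a continuous, negative second derivative, the same comparison gives the strict comparative statics of prices. If also the school technology is differentiable and spending is positive, it gives strict over-taxation in any district that does not lie wholly below the rest of the group.
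\end{abstract}

A school district that spends more raises the value of its own homes and lowers the value of homes elsewhere. \citet{vs2020}, henceforth VS, builds a model of this externality and draws a policy conclusion from it. If several districts spend more than they would choose to when moving together, then capping them is a Pareto improvement among districts. This is Proposition 7 of VS, the main result of that paper. It rests on comparative statics for home prices (Propositions 2 and 5 there), and its hypothesis is supplied by an over-taxation result (Propositions 3 and 6).

The hard part is the comparative statics. VS first describes the allocation case by case and shows that it determines prices. The effect of spending on prices is then signed by estimating difference quotients at a critical home, with cases for the relative position of two districts. The extension to more districts is left to the reader. I know of no other proof.

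This paper replaces that argument with three steps, none of which depends on the number or position of the districts. First, buyers are matched to homes by rank. Second, when some schools improve, the home at each rank improves weakly, and no buyer's equilibrium utility falls. Third, a home in an unchanged district cannot then cost more than before. If it did, its new buyer could have bought it at the old price and beaten their old equilibrium utility. These steps are Lemmas \ref{lem:sort} and \ref{lem:compare} and Proposition \ref{prop:cross}, and the result on caps, Proposition \ref{prop:caps}, follows in a few lines. No result of VS is used.

Three points in the original statements need care.
\begin{enumerate}[1.]
\item VS derives Proposition 7 from concavity of the ``fixed gap'' objective, but justifies concavity only for two districts. I keep it as a hypothesis. It holds automatically if all districts are capped and gaps in school quality are preserved. Without it the proposition is false (Appendix \ref{app:examples}).
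\item The printed condition for an uncapped district to gain strictly is met by a district lying wholly below the capped ones. Such a district is unaffected. I add the missing inequality and show that it is necessary.
\item Some strict inequalities in the supporting comparative statics are false if utility is only continuously differentiable and strictly concave (Appendix \ref{app:examples}). For these, and for strict over-taxation, I assume a continuous, negative second derivative. The result on caps does not need this.
\end{enumerate}
I consider only the owner-occupied model with the district objective of the main text of VS. The ingredients of the proof have precedents in two literatures.

\vst
\noindent\textit{Assignment models of housing}

\citet{braid1981} and \citet{mt2014} study housing markets with a continuum of incomes and qualities, in which prices solve a differential equation. I use that equation only to check that an equilibrium exists. The closest result on prices is that of \citet{ito2007}. With finitely many categories of apartments, Ito shows that improving one category raises its rent and lowers the rents of better categories. Here a whole district moves, and its homes overtake those of other districts.

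\vst
\noindent\textit{Comparisons of equilibrium utility}

Sorting and the envelope formula are standard (see \citealp{ms2002}, for the latter), and VS uses both. Monotone comparative statics for utilities in finite matching markets with income effects go back to \citet{dg1985}. \citet{hk2010} compare utilities rank by rank when the prizes of a tournament change, which is the viewpoint of Lemma \ref{lem:compare}. The crossing argument in that lemma is the usual one for differential inequalities, and VS uses a version of it to prove uniqueness. The simplification comes from applying it across different spending profiles and then recovering prices by revealed preference.

\vst
Section \ref{sec:model} sets out the model, Section \ref{sec:market} treats the housing market, and Section \ref{sec:game} treats the districts. Proofs and examples are in the appendix.

\section{The model}\label{sec:model}

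There are $N\geq 2$ districts, each with a unit mass of homes. Home quality in district $j$ has CDF $Q^j$ with support $[\und q^j,\bar q^j]$. Each period a mass $N$ of buyers arrives, whose incomes, or types, have CDF $F$ with support $[\und w,\bar w]$. These CDFs are continuous and have positive derivatives on their supports. A district that spends $e^j\geq0$ has school quality $s^j=s(e^j)$, where $s$ is continuous, strictly increasing and concave. The \textit{location quality} of home $(q,j)$ is $\ell=q+s^j$. In district $j$ it ranges from $\und\ell^j=\und q^j+s^j$ to $\bar\ell^j=\bar q^j+s^j$.

A buyer earns $w$ in each of two periods, pays a price $p_1$ and a tax $\tau$ in the first, and resells at $p_2$ in the second. With free borrowing and saving at rate $r$, these payments matter only through their present discounted value (PDV)
\begin{equation}\label{eq:pdv}
m=-p_1-\tau+\frac{p_2}{1+r}.
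\end{equation}
A higher PDV means a cheaper home. The buyer's payoff is $\ell+V(w,m)$, where
\[
V(w,m)=v(aw+m),\qquad a=\frac{2+r}{1+r},\qquad
v(c)=\max_{c_1+c_2/(1+r)=c}u(c_1)+u(c_2).
\]
The function $u:\mathbb R\to\mathbb R$ is strictly increasing, strictly concave and continuously differentiable, and the maximum is attained.\footnote{If $u$ is defined only for positive consumption, assign the value $-\infty$ to unaffordable homes. The arguments are unchanged provided that equilibria exist and keep consumption bounded away from zero.} Then $v$ has the same three properties, with $v'(c)=u'(c_1)=(1+r)u'(c_2)$. Writing subscripts for partial derivatives, we have
\[
V_1=\phi(V),\qquad\text{where }\phi=a\,v'\circ v^{-1}\text{ is continuous and strictly decreasing.}
\]
Call $u$ \textit{smooth} if $u''$ exists and is continuous and negative. In that case the first order conditions show that $v$ is smooth, so $\phi'$ is continuous and negative. Smoothness is assumed only where stated.

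\section{Housing market equilibrium}\label{sec:market}

Fix any real numbers $s^1,\dots,s^N$. An equilibrium consists of a PDV $m^j_q$ for each home and a market clearing assignment, in which every home has a buyer and every buyer chooses optimally. As in VS, an outside option fixes the money value $V$ of the poorest type at a constant $\und M$.

Let $U(w)$ be the equilibrium payoff of type $w$. The CDF of location quality is
\[
H(\ell)=\frac1N\sum_j Q^j(\ell-s^j).
\]
Let $L(w)$ be its $F(w)$ quantile: $L(\und w)=\min_j\und\ell^j$, and $L(w)=\min\{\ell:H(\ell)\geq F(w)\}$ for $w>\und w$.

\begin{lemma}\label{lem:sort}
An equilibrium exists. In any equilibrium a home of location quality $\ell$ is optimal for exactly one type, the one with $F(w)=H(\ell)$. The function $U$ is Lipschitz, and
\begin{equation}\label{eq:ode}
U(\und w)=L(\und w)+\und M,\qquad U'=\phi(U-L)\quad\text{almost everywhere.}
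\end{equation}
\end{lemma}

\subsection{Comparative statics}

Consider equilibria for two profiles of school qualities, and mark the second with hats. Write
\[
\delta^j=\hat s^j-s^j,\qquad d=\hat L-L,\qquad D=\hat U-U.
\]
Every home moves by an amount between $\min_j\delta^j$ and $\max_j\delta^j$. So does every quantile, and thus $d$ lies between these numbers. The next lemma passes such bounds on to utilities.

\begin{lemma}\label{lem:compare}
For every $w$, $\ \inf_{y\leq w}d(y)\leq D(w)\leq\sup_{y\leq w}d(y)$.
\end{lemma}

Now take a home in district $j$, with buyers $w,\hat w$ and PDVs $m,\hat m$ in the two equilibria. Each buyer obtains their equilibrium payoff from this home in one market, and at most their equilibrium payoff from it in the other. Subtracting gives
\begin{align}
V(w,\hat m)-V(w,m)&\leq D(w)-\delta^j,\label{eq:old}\\
V(\hat w,\hat m)-V(\hat w,m)&\geq D(\hat w)-\delta^j.\label{eq:new}
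\end{align}
Both inequalities are strict if $\hat w\neq w$, since a home is optimal only for its buyer. This is enough to sign the externality.

\begin{proposition}\label{prop:cross}
Suppose that $\hat s^j>s^j$ for $j$ in a set $Z$, and $\hat s^j=s^j$ otherwise. Let $k\notin Z$ and $\ell=q+s^k$. Then $\hat m^k_q\geq m^k_q$. Moreover,
\begin{enumerate}[i.]
\item equality holds if $\ell\leq\und q^j+s^j$ for all $j\in Z$;
\item the inequality is strict if $\und q^j+s^j<\ell<\bar q^j+\hat s^j$ for some $j\in Z$.
\end{enumerate}
\end{proposition}

Two further facts are immediate. If all the $\delta^j$ are equal, then $D$ equals their common value, and (\ref{eq:old}) and (\ref{eq:new}) give $\hat m=m$. So PDVs are unique and depend only on the gaps in school quality. PDVs are also continuous in school qualities, uniformly over homes, because $|D|\leq\max_j|\delta^j|$ and $V(w,m)=U(w)-\ell$ with $w=F^{-1}(H(\ell))$.

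\subsection{Marginal effects}

Proposition \ref{prop:cross} suffices for the result on caps. Strict over-taxation requires effects of first order. When $u$ is smooth, $D(w)$ is a weighted average of $d$ over types up to $w$, which leads to the following formula.

\begin{lemma}\label{lem:derivative}
Let $u$ be smooth, and let $J$ be the set of districts that minimize $\und\ell^i$. For each home $(q,j)$, with buyer $w$, there are weights $\alpha^0,\dots,\alpha^N\geq0$ summing to one with the following properties. For $i\geq1$, $\alpha^i>0$ if and only if $\und\ell^i<q+s^j$. For any $x\in\mathbb R^N$, if $\delta^i=tx^i+o(t)$ for all $i$ as $t\searrow0$, then
\begin{equation}\label{eq:derivative}
\frac{\hat m^j_q-m^j_q}{t}\longrightarrow
\frac{\alpha^0\min_{i\in J}x^i+\sum_{i=1}^N\alpha^ix^i-x^j}{V_2(w,m^j_q)},
\end{equation}
and the quotients on the left are bounded uniformly in $q$.
\end{lemma}

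\begin{proposition}\label{prop:strict}
In the setting of Proposition \ref{prop:cross}, let $u$ be smooth.
\begin{enumerate}[i.]
\item For $k\notin Z$, $\hat m^k_q>m^k_q$ if and only if $q+s^k>\und\ell^j$ for some $j\in Z$.
\item If $Z=\{1\}$ then $\hat m^1_q\leq m^1_q$, strictly if and only if $q+\hat s^1>\min_{j\neq1}\und\ell^j$.
\item If $Z=\{1\}$ and $\hat e^1\searrow e^1$, then $(\hat m^k_q-m^k_q)/(\hat e^1-e^1)$ has a positive lower limit when $k\neq1$ and $q+s^k>\und\ell^1$. It has a negative upper limit when $k=1$ and $q+s^1>\min_{j\neq1}\und\ell^j$.
\end{enumerate}
\end{proposition}

This replaces the four cases of Propositions 2 and 5 of VS. The thresholds in \textit{i} and \textit{ii} are exact, and they correct the printed ones where the two differ. For example, the cutoff in \textit{i} is evaluated at the old school qualities, not the new ones.

\section{District actions}\label{sec:game}

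\subsection{The government's objective}

A government values its school quality, with weight $\theta>0$, and the utility of its old residents, who are selling their homes. As in VS, I study the choice of period 1 policy, with period 2 policies fixed and Markov play thereafter. By Section \ref{sec:market}, the period 2 buyers and PDVs are determined by period 2 school qualities alone. Under Markov play period 1 policy has no other way to affect the future, so the resale prices $p_2^j(q)$ are constants.

Up to a constant, district $j$ maximizes $\theta s(e^j)+\int u(\tilde w^j_q+p^j_1(q))\,dQ^j$ subject to $\int\tau^j\,dQ^j=e^j$, where $\tilde w^j_q$ is the wealth of the seller of home $q$. Tax schedules do not affect PDVs, so by (\ref{eq:pdv}) they only redistribute a given total among the sellers. By Jensen's inequality the best schedule equalizes consumption. The payoff at the profile $e=(e^1,\dots,e^N)$ is therefore
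\begin{equation}\label{eq:payoff}
W^j(e)=\theta s(e^j)+u\Big(B^j-e^j-\int m^j_q\,dQ^j\Big),
\end{equation}
where $B^j=\int\big(\tilde w^j_q+p^j_2(q)/(1+r)\big)\,dQ^j$ is a constant. By Proposition \ref{prop:cross},
\begin{equation}\label{eq:externality}
W^j\text{ is weakly decreasing in }e^i\text{ for every }i\neq j.
\end{equation}

\subsection{Over-taxation}

From now on $e$ is a Nash equilibrium for the payoffs (\ref{eq:payoff}), and $\und\ell^j,\bar\ell^j$ are evaluated at $e$. Fix a set $Z$ of districts. Let $e(t)$ be the profile in which each $k\notin Z$ spends $e^k$ and the members of $Z$ move together, in one of two senses:
\[
e^j(t)=e^j+t\quad\text{(\textit{money gaps})},\qquad
s(e^j(t))=s(e^j)+t\quad\text{(\textit{quality gaps})}.
\]
Here $t$ ranges over the values for which the profile is feasible. VS calls both differences the expenditure gap, so I allow either convention unless one is specified.

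For $j\in Z$, the \textit{fixed gap objective} $\tilde\Pi^j$ is $W^j(e(t))$ regarded as a function of $e^j(t)$. Its maximizer $\tilde e^j$ is taken to be unique, as in VS.

\begin{proposition}\label{prop:overtax}
Let $j\in Z$. Say that $j$ is dominated if $\bar\ell^j\leq\und\ell^i$ for all $i\in Z\setminus\{j\}$.
\begin{enumerate}[i.]
\item $\tilde e^j\leq e^j$. Under quality gaps, equality holds if $j$ is dominated.
\item Let $u$ be smooth, $s$ differentiable, and $e^i>0$ for all $i\in Z$. If $j$ is not dominated, then $W^j(e(t))>W^j(e)$ for all $t<0$ near zero, so $\tilde e^j<e^j$. If $j$ is dominated and $\tilde\Pi^j$ is concave, then $\tilde e^j=e^j$ under money gaps as well.
\end{enumerate}
\end{proposition}

\subsection{Expenditure caps}

The main result is Proposition 7 of VS, with the strictness condition corrected. Part \textit{iii} is an addition, which shows that the gains do not depend on the caps binding.

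\begin{proposition}\label{prop:caps}
Suppose that $\tilde\Pi^j$ is concave and $\tilde e^j<e^j$ for all $j\in Z$. Let $\bar e=e(t)$ be any profile of caps with $\bar e^j\in[\tilde e^j,e^j)$ for all $j\in Z$.
\begin{enumerate}[i.]
\item Every district is weakly better off at $\bar e$ than at $e$, and every district in $Z$ strictly so. Over this range, each district's welfare is weakly decreasing in the level of the caps, and strictly decreasing for districts in $Z$.
\item A district $k\notin Z$ is strictly better off if, for some $j\in Z$,
\begin{equation}\label{eq:overlap}
\bar q^j+s(e^j)>\und q^k+s(e^k)\qquad\text{and}\qquad
\und q^j+s(\bar e^j)<\bar q^k+s(e^k).
\end{equation}
If the second inequality fails for all $j\in Z$, the welfare of $k$ is unchanged. If $u$ is smooth, the first inequality can be omitted.
\item Suppose that at $e'$ the members of $Z$ play best responses subject to their caps, and each $k\notin Z$ spends $e^k$. Then $W^i(e')\geq W^i(\bar e)$ for every district $i$.
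\end{enumerate}
\end{proposition}

VS states only the first inequality in (\ref{eq:overlap}). If $Z$ contains all districts and gaps are in quality, PDVs do not vary with $t$, so $\tilde\Pi^j$ is strictly concave by (\ref{eq:payoff}). For $N=2$ this gives Proposition 4 of VS, with gaps read in school quality.

Concavity is used only for the members of $Z$ in part \textit{i}, and mild caps do not need it. Under the assumptions of Proposition \ref{prop:overtax}.\textit{ii}, if no member of $Z$ is dominated, every sufficiently small common cut strictly benefits all of $Z$. By (\ref{eq:externality}) it harms no other district.

\section{Conclusion}

The case for caps in this model rests on the fact that one district's spending weakly lowers home prices in all others. Following prices directly is awkward, because homes change rank as districts move past one another. Buyers keep their rank. Comparing their utilities takes one differential inequality, and revealed preference then signs the change in the price of each home.

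\appendix

\section{Omitted proofs}

\noindent\textbf{Lemma \ref{lem:sort}}
\begin{proof}
\textit{Sorting.} Let $(\ell,m)$ be optimal for $w$, and $(\ell',m')$ for $w'>w$. If $\ell'<\ell$, then $m'>m$ and
\[
V(w,m')-V(w,m)\leq\ell-\ell'\leq V(w',m')-V(w',m),
\]
contrary to strict concavity of $v$. So if a home of location quality $\ell$ is optimal for $w$, all poorer types buy quality at most $\ell$ and all richer types buy quality at least $\ell$. As there are no atoms, market clearing gives $F(w)\leq H(\ell)$ and $1-F(w)\leq1-H(\ell)$. Hence $F(w)=H(\ell)$. Every home has a buyer, so it is optimal for exactly this type. In particular, a home of quality $L(w)$ is optimal for $w$.

\textit{Envelope formula.} Since every home is chosen, all PDVs lie between those of the best and worst homes. Thus $U$ is a maximum of uniformly Lipschitz functions, and is Lipschitz. Let $m$ be the PDV at quality $L(w)$. The function $y\mapsto L(w)+V(y,m)$ lies below $U$ and touches it at $w$. So at interior points of differentiability $U'(w)=V_1(w,m)=\phi(U(w)-L(w))$. The initial condition is the definition of $\und M$.

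\textit{Existence.} Let $\omega=F^{-1}\circ H$, and define $\und m$ by $V(\und w,\und m)=\und M$. By Peano's theorem the problem
\begin{equation}\label{eq:price}
m'(\ell)=-1/V_2(\omega(\ell),m(\ell)),\qquad m(L(\und w))=\und m,
\end{equation}
has a local solution. It is decreasing, so $|m'|\leq1/V_2(\bar w,\und m)$ and it extends to all higher $\ell$. The derivative of $\ell+V(w,m(\ell))$ has the sign of $w-\omega(\ell)$. Assigning each home to type $\omega(\ell)$ is therefore optimal, and it clears the market.
\end{proof}

\vst
\noindent\textbf{Lemma \ref{lem:compare}}
\begin{proof}
By (\ref{eq:ode}), $D(\und w)=d(\und w)$, and $D'=\phi(\hat U-\hat L)-\phi(U-L)$ has the sign of $d-D$ almost everywhere. Let $c=\inf_{y\leq w}d(y)$ and suppose $D(w)<c$. Let $y$ be the last point of $[\und w,w]$ with $D(y)\geq c$. On $(y,w]$ we have $D<c\leq d$, so $D'>0$ almost everywhere and $D(w)>D(y)\geq c$, a contradiction. Exchanging the two equilibria gives the upper bound.
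\end{proof}

\vst
\noindent\textbf{Proposition \ref{prop:cross}}
\begin{proof}
Since $d\geq0$, Lemma \ref{lem:compare} gives $D\geq0$. As $\delta^k=0$, inequality (\ref{eq:new}) gives $\hat m\geq m$.

In case \textit{i}, the worst location quality is unchanged and $\hat H=H$ on $(-\infty,\ell]$. So $d=0$ on $[\und w,w]$. Hence $D(w)=0$, and (\ref{eq:old}) gives $\hat m\leq m$.

In case \textit{ii}, $Q^j(\ell-\hat s^j)<Q^j(\ell-s^j)$, so $\hat H(\ell)<H(\ell)$. Hence $\hat w\neq w$, and (\ref{eq:new}) is strict.
\end{proof}

\vst
\noindent\textbf{Lemma \ref{lem:derivative}}
\begin{proof}
By Lemma \ref{lem:compare}, $d$ and $D$ are $O(t)$ uniformly. Subtracting the two versions of (\ref{eq:ode}) gives
\[
D'=\kappa_t\,(d-D),\qquad \kappa_t=-\int_0^1\phi'\big(U-L+\lambda(D-d)\big)\,d\lambda,
\]
and $\kappa_t$ converges uniformly to the bounded positive function $\kappa_0=-\phi'(U-L)$. Solving this linear equation, with $E_t(y)=\exp(-\int_y^w\kappa_t)$,
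\begin{equation}\label{eq:average}
D(w)=E_t(\und w)\,d(\und w)+\int_{\und w}^w\kappa_t(y)E_t(y)\,d(y)\,dy.
\end{equation}

Clearly $d(\und w)/t\to\min_{i\in J}x^i$. For all but finitely many $y$, $L(y)$ is not an endpoint of any district's range. For such $y$ let $f^i(y)=(Q^i)'(L(y)-s^i)$ and $\pi^i(y)=f^i(y)/\sum_kf^k(y)$. Expanding $\hat H(\hat L(y))=H(L(y))$ to first order gives $\sum_if^i(y)(d(y)-\delta^i)=o(t)$, so $d(y)/t\to\sum_i\pi^i(y)x^i$. By dominated convergence in (\ref{eq:average}),
\[
\frac{D(w)}t\to\alpha^0\min_{i\in J}x^i+\sum_{i=1}^N\alpha^ix^i,
\qquad \alpha^0=E_0(\und w),\quad \alpha^i=\int_{\und w}^w\kappa_0E_0\,\pi^i\,dy.
\]
The weights sum to one because $E_0'=\kappa_0E_0$. For $i\geq1$, $\pi^i(y)>0$ exactly when $H(\und\ell^i)<F(y)<H(\bar\ell^i)$. So $\alpha^i>0$ exactly when $H(\und\ell^i)<F(w)$, that is, when $\und\ell^i<q+s^j$.

Finally, $\hat w\to w$ and $D'=O(t)$, so $D(\hat w)/t$ has the same limit as $D(w)/t$. Also $\hat m\to m$ uniformly. Apply the mean value theorem to the left sides of (\ref{eq:old}) and (\ref{eq:new}), and divide by $t$. This traps $(\hat m-m)/t$ between two uniformly bounded quantities, both tending to the right side of (\ref{eq:derivative}).
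\end{proof}

\vst
\noindent\textbf{Proposition \ref{prop:strict}}
\begin{proof}
\textit{Part i.} Necessity is Proposition \ref{prop:cross}.\textit{i}. For sufficiency, move along the segment from the old school qualities to the new. By (\ref{eq:derivative}) with $x^i=\hat s^i-s^i$, the PDV initially rises strictly. By Proposition \ref{prop:cross} it never falls.

\textit{Part ii.} Starting from the new profile, raise every district other than 1 by $\delta^1$. This restores the old gaps, and so the old PDVs. Apply Proposition \ref{prop:cross} and part \textit{i} to this change.

\textit{Part iii.} Take $x=(1,0,\dots,0)$. The numerator in (\ref{eq:derivative}) is at least $\alpha^1$ for a home outside district 1, and at most $-\sum_{i\geq2}\alpha^i$ for a home inside it. These bounds are nonzero under the stated conditions. Since $s$ is concave and strictly increasing, $(\hat s^1-s^1)/(\hat e^1-e^1)$ stays bounded away from zero.
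\end{proof}

\vst
\noindent\textbf{Proposition \ref{prop:overtax}}
\begin{proof}
\textit{Part i.} For $t>0$, (\ref{eq:externality}) and the Nash property give
\[
W^j(e(t))\leq W^j(e^j(t),e^{-j})\leq W^j(e).
\]
Under quality gaps a dominated district is still dominated at $e(t)$. For $t<0$, Proposition \ref{prop:cross}.\textit{i} then makes the first comparison an equality, so $t=0$ is optimal.

\textit{Part ii.} By (\ref{eq:payoff}), Lemma \ref{lem:derivative} and dominated convergence, when school qualities move at rates $x$ the one-sided derivative of $W^j$ has the form
\begin{equation}\label{eq:dW}
Ax^j-\beta^0\min_{i\in J}x^i-\sum_{i\neq0,j}\beta^ix^i.
\end{equation}
Here $A$ does not depend on $x$, and $\beta^i$ is the sellers' marginal utility times $\int(\alpha^i/V_2)\,dQ^j$. So $\beta^i\geq0$, and for $i\geq1$, $\beta^i>0$ if and only if $\und\ell^i<\bar\ell^j$.

A unilateral increase does not pay, so $A\leq\beta^0$ if $J=\{j\}$, and $A\leq0$ otherwise. A common cut has $x=-b$, with $b^i>0$ on $Z$ and $b^i=0$ elsewhere. For such a cut (\ref{eq:dW}) equals
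\[
\Big(\beta^0\max_{i\in J}b^i-Ab^j\Big)+\sum_{i\in Z\setminus\{j\}}\beta^ib^i.
\]
The bracket is nonnegative, and the sum is positive if $j$ is not dominated.

If $j$ is dominated, no other member of $Z$ lies in $J$ or has $\beta^i>0$. The common cut then has the same derivative as a unilateral cut, which is at most zero. If $\tilde\Pi^j$ is concave, no common cut pays, and part \textit{i} gives $\tilde e^j=e^j$.
\end{proof}

\vst
\noindent\textbf{Proposition \ref{prop:caps}}
\begin{proof}
\textit{Part i.} A concave function is strictly decreasing to the right of its unique maximizer, which settles the districts in $Z$. For the others use (\ref{eq:externality}).

\textit{Part ii.} Apply Proposition \ref{prop:cross} to the increase from $\bar e$ to $e$. Under (\ref{eq:overlap}), a positive mass of homes in $k$ have location quality in $(\und q^j+s(\bar e^j),\,\bar q^j+s(e^j))$. Their PDVs are strictly lower at $\bar e$ and no PDV in $k$ is higher, so $W^k(\bar e)>W^k(e)$. If the second inequality fails for all $j\in Z$, case \textit{i} of that proposition applies to every home in $k$. For smooth $u$, use Proposition \ref{prop:strict}.\textit{i} in place of Proposition \ref{prop:cross}.\textit{ii}.

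\textit{Part iii.} We have $W^i(e')\geq W^i(\bar e^i,(e')^{-i})\geq W^i(\bar e)$. The first step is optimality for $i\in Z$, and an identity otherwise. The second is (\ref{eq:externality}), since $e'\leq\bar e$.
\end{proof}

\section{Examples}\label{app:examples}

\subsection{Caps without concavity}

Take $N=3$, $r=0$, $\theta=1/4$, $\und M=B^j=0$, and $F$ uniform on $[0,1]$. Home quality is uniform on $[0,\frac12]$ in districts 1 and 2, and on $[z,z+\frac12]$ in district 3, with $z\in[\frac18,\frac38]$. Let
\[
s(x)=\min\{x,(1+x)/2\},\qquad u(c)=\frac{1-\exp(-\varepsilon c)}{\varepsilon}.
\]
Then $\phi(M)=2-\varepsilon M$, so $\alpha^0=\exp(-\varepsilon w)$. Let $\varepsilon\to0$ with $e\in[0,1]^3$. PDVs stay bounded by (\ref{eq:price}), so $\alpha^0$, $V_2$ and the sellers' marginal utility tend to one uniformly. By (\ref{eq:derivative}) and (\ref{eq:payoff}), the one-sided derivatives of $W^j$ on this cube tend to those of
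\[
e^j/4-\min\{e^1,e^2,z+e^3\},
\]
uniformly in $e$ and $z$. For small $\varepsilon$, spending above 1 does not pay. Indeed $V_2\geq\exp(-\varepsilon)$, so each further unit adds $1/8$ to $\theta s$ and costs the sellers at least $1-\exp(\varepsilon)/2$, at a marginal utility of at least $1-o(1)$.

Fix a small $\varepsilon$. The functions $x\mapsto W^1(x,x,0)$ and $x\mapsto W^1(x,y,0)$, for $y\in[z,1]$, fall strictly on $[0,z]$ and rise strictly on $[z,1]$. The function $x\mapsto W^3(1,1,x)$ also falls and then rises on $[0,1]$, and its value at 0 exceeds its value at 1 by about $\frac34-z$.

The difference $W^1(1,1,0)-W^1(0,1,0)$ is close to $\frac14-z$. It is continuous in $z$, since changing $z$ has the same effect on district 1 as changing $s^3$. So it has a first zero $z_0\in(\frac18,\frac38)$. By Proposition \ref{prop:cross}.\textit{ii}, $W^1(0,0,0)>W^1(0,1,0)$. Hence, for $z$ slightly below $z_0$,
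\[
W^1(0,1,0)<W^1(1,1,0)<W^1(0,0,0).
\]
By the first inequality and symmetry, $(1,1,0)$ is an equilibrium with unique best responses. Let $Z=\{1,2\}$, for which the two conventions on gaps give the same profiles. Common increases are strictly worse by (\ref{eq:externality}), so the second inequality gives $\tilde e^1=\tilde e^2=0$.

Every hypothesis of Proposition \ref{prop:caps} other than concavity now holds for a common cap in $[z,1)$. Yet spending at such a cap makes both capped districts strictly worse off. For caps near 1, spending at the cap is also a mutual best response, by continuity.

\subsection{Prices without smoothness}

Take $N=2$, $r=0$, $\und M=0$, $F$ uniform on $[0,2]$, and both $Q^j$ uniform on $[0,1]$. Choose a bounded, positive, continuous and strictly decreasing $\phi$ with $\phi(M)=1+\sqrt{-M}$ on $[-1,0]$. It arises from the utility defined by $2u'=\phi(2u)$ and $u(0)=0$, which is strictly increasing, strictly concave and continuously differentiable.

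Let $s^2=s^1+1+\gamma$ with $0<\gamma<1/16$. Then $L$ has slope one, apart from a jump of $\gamma$ at $w=1$. The solution of (\ref{eq:ode}), which is unique by the proof of Lemma \ref{lem:compare}, has $U-L=0$ on $[0,1]$ and
\[
U(w)-L(w)=-\Big(\max\Big\{\sqrt\gamma-\frac{w-1}2,\,0\Big\}\Big)^2\qquad\text{for }w>1.
\]
This vanishes for $w\geq3/2$. So the PDVs of homes with $q\geq1/2$ in district 2 do not respond to small changes in either district's spending, whereas Proposition 2 of VS asserts a strict change.

\end{document}
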